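# Most continuous descent methods find local minima of coercive tame functions on $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a coercive, locally Lipschitzian function on $\mathbb R^n$ which is tame (for example, real analytic or semialgebraic). We prove that, for a Baire-typical continuous descent vector field, every trajectory starting in an open set of full measure either meets the closure of the set of local minimizers or approaches it as $t\to\infty$. Nothing is assumed about the saddle points. The distance to the local minimizers tends to zero if the fields are required to vanish at them, or if they form a closed set. In the latter case this also holds for approximate solutions with small errors that tend to zero. Examples show that tameness cannot be replaced by $C^\infty$ smoothness, that the first alternative cannot be omitted in general, and that the exceptional set of fields need not be $\sigma$-porous.

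*Key words and phrases.* Baire category, descent method, local minimizer, o-minimal structure, porous set, saddle point.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitzian. We write $\partial f(x)$ for its Clarke gradient and
$$f^0(x,h)=\max\{\langle\zeta,h\rangle:\zeta\in\partial f(x)\}$$
for its Clarke directional derivative. Put $\mathrm{Cr}(f)=\{x:0\in\partial f(x)\}$. Let $\mathrm{Min}(f)$ be the set of local minimizers, strict or not, and let $M$ be its closure. The distance from a point to a set is denoted by $d$, and Lebesgue measure by $\mu$.

As in [3], $\mathcal A_c$ is the set of continuous fields $V:\mathbb R^n\to\mathbb R^n$ with $f^0(x,V(x))\le0$ for all $x$. Its subset $\mathcal A_0$ consists of the fields that vanish on $\mathrm{Min}(f)$. The letter $\mathcal B$ stands for either space. Put $\|V\|=\sup|V|$ and $\varphi(t)=t/(1+t)$, with $\varphi(\infty)=1$. Then $\mathcal B$ is complete in each of the metrics
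$$\rho_s(V,W)=\varphi(\|V-W\|),\qquad \rho_w(V,W)=\sum_{i\ge1}2^{-i}\varphi\Big(\sup_{|x|\le i}|V(x)-W(x)|\Big),$$
which define the strong and the weak topology. A property holds for *typical* $V\in\mathcal B$ if it holds on a countable intersection of weakly open, strongly dense sets. Such an intersection is a dense $G_\delta$ in both topologies.

Reich and Zaslavski [17] and Aizicovici, Reich and Zaslavski [3, 4] studied what most descent fields achieve for a fixed nonconvex function on a Banach space. Under a condition on $f$, all fields outside a $\sigma$-porous set are regular in their sense. If $V$ is regular and $f$ is coercive and satisfies the Palais–Smale condition, then bounded solutions of $x'=V(x)$ with vanishing errors spend asymptotically all their time near $\mathrm{Cr}(f)$ [3, Section 4]. For convex functions, see [5]. Without convexity, these results leave open whether a typical method minimizes $f$ even locally, or only finds a saddle point.

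Saddle avoidance is known for particular methods under conditions on the saddles. Gradient methods almost always avoid saddles whose Hessian has a negative eigenvalue [14, 15]. Achour, Hryniewicz and Westdickenberg [2] treat gradient flows near degenerate saddles whose leading Taylor term satisfies a related condition. For nonsmooth definable functions, convergence of stochastic subgradient methods to local minimizers is proved in [10, 18] for generic objectives, which excludes degenerate critical points.

We keep the objective fixed and assume only the following.

**(H1)** $f(x)\to\infty$ as $|x|\to\infty$.

**(H2)** $f$ is *tame*: its restriction to each ball is definable in a fixed o-minimal expansion of the real field.

Real analytic and semialgebraic functions are tame. The squared loss of a ReLU network with weight decay satisfies both assumptions. Saddles may be nonsmooth, nonisolated and arbitrarily degenerate.

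Under (H1) and (H2), we prove that for typical $V\in\mathcal A_c$ every trajectory from an open set of full measure meets $M$ or tends to $M$ (Theorem 5.1). For typical $V\in\mathcal A_0$ these trajectories all tend to $M$, and the initial points of trajectories converging to a point outside $\mathrm{Min}(f)$ form a null set (Theorem 5.2). If $\mathrm{Min}(f)$ is closed, convergence to it holds in both spaces and survives small errors that tend to zero (Theorem 5.3).

Typical fields thus do better than the gradient flow. For the polynomial $x^4+xy^2+y^4$, every field that satisfies the usual angle condition and vanishes only at critical points leads an open set to a saddle (Example 6.1). The same example shows that the exceptional set, although meagre, need not be $\sigma$-porous. Unlike the results of [3], ours are finite-dimensional, and they concern almost every initial point.

The main step is a controllability theorem (Proposition 3.5). Consider all descending paths from a given point whose velocities are close to $V$. We show that the lowest points which these paths can approach belong to $M$. The difficulty is that $V$ need not vanish at saddles, so a path may have to be steered past a singular set without slowing down.

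Section 2 collects auxiliary results, and Section 3 proves the controllability theorem. Section 4 passes from single paths to typical fields. The convergence theorems are in Section 5 and the examples in Section 6.

## 2. Auxiliary results

Assumptions (H1) and (H2) are in force until the end of Section 5. A *trajectory* of $V\in\mathcal A_c$ is a solution of $x'=V(x)$ on $[0,\infty)$. It need not be determined by its initial point. Since $(f\circ x)'\le f^0(x,x')$ a.e., $f$ does not increase along solutions. By (H1) and Peano's theorem, every point therefore starts a trajectory. The Arzelà–Ascoli theorem gives:

**(C)** If $V_k\to V$ weakly and $x_k$ is a trajectory of $V_k$ with $x_k(0)\to x_0$, then a subsequence converges locally uniformly to a trajectory of $V$.

We use the basic theorems of o-minimal geometry [12, 13]: monotonicity, $C^1$ cell decomposition and stratification, definable choice, curve selection, uniform finiteness and Hardt triviality. We also need the following facts.

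**(F1)** Each bounded interval contains only finitely many values of $f$ on $\mathrm{Cr}(f)$ [9].

**(F2)** If $z$ is an absolutely continuous curve, then for a.e. $t$ we have $(f\circ z)'(t)=\langle\zeta,z'(t)\rangle$ for all $\zeta\in\partial f(z(t))$ [11].

**(F3)** As $z\to p$, $f(z)-f(p)-\langle\zeta,z-p\rangle=o(|z-p|)$ uniformly in $\zeta\in\partial f(z)$ [8].

**(F4)** Let $\{E_p\}$ be a definable family of nonempty compact subsets of $[-1,1]^m$. There are constants $N,L$ and definable maps $\phi_i(p,s)$, $1\le i\le N$, which are $L$-Lipschitzian in $s\in[0,1]^m$ and satisfy $E_p=\bigcup_i\phi_i(p,[0,1]^m)$. This is the uniform Yomdin–Gromov parametrization of order one [16, 7], extended by continuity to closed cubes.

For each $c$, fix $c^+>c$ such that $(c,c^+)$ contains no critical value, and put $P_c=\{c<f<c^+\}$. Hardt triviality and curve selection yield one more fact.

**(F5)** Let $Q$ be bounded and definable. For small $\sigma_0\in(0,c^+-c)$, the set $Q\cap\{c<f<c+\sigma_0\}$ has finitely many components $U$, called the *sheets of $Q$ over $c$*. For $0<\sigma<\sigma_0$, the sets $U_\sigma=U\cap\{f=c+\sigma\}$ are the components of $Q\cap\{f=c+\sigma\}$. Any two points of $U_\sigma$ are joined in $U_\sigma$ by a piecewise $C^1$ path. If $z\in\overline U\cap\{f=c\}$, then $d(z,U_\sigma)\to0$ as $\sigma\to0$.

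Our first lemma allows travel at bounded speed inside a moving definable set.

**Lemma 2.1.** *Let $\{E_\lambda\}$ be a definable family of subsets of $(0,1)\times[-1,1]^m$ whose slices $\{y:(t,y)\in E_\lambda\}$ are compact. There are an integer $C$, a definable family of sets $B_\lambda\subset[0,1]$ containing $0,1$ and having at most $C$ elements, and functions $\eta_\lambda\ge0$ with $\int_0^1\eta_\lambda\le C$, with the following properties. On each interval $I\subset[0,1]\setminus B_\lambda$, the function $\eta_\lambda$ is continuous and monotone, and $E=E_\lambda\cap(I\times\mathbb R^m)$ satisfies:*

*(a) $E$ has at most $C$ components. Each of its points lies on a graph, contained in $E$, of a definable locally Lipschitzian map $y:I\to\mathbb R^m$ with $|y'|\le\eta_\lambda$.*

*(b) Points $(t_0,y_0)$ and $(t_1,y_1)$ of the same component, with $t_0<t_1$, are joined in $E$ by the graph of a definable Lipschitzian map with $|y'|\le\eta_\lambda+C/(t_1-t_0)$.*

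*Proof.* Apply (F4) to the nonempty slices. Suppress $\lambda$, and let $\phi(t,s)$ be one of the resulting maps. Let $G$ be the set of points near which $\phi$ is defined and $C^1$. The rest of the domain has dimension at most $m$. Hence, for all but finitely many $t$ with nonempty slice, the slice $G_t$ is dense in the cube. For these $t$, put $\eta(t)=\sup_{s\in G_t}|\partial_t\phi(t,s)|\in[0,\infty]$.

We adapt a device from [16]. Given $k>0$, choose $s(t)\in G_t$, definably in $(\lambda,k,t)$, so that $|\partial_t\phi(t,s(t))|\ge\frac12\min\{\eta(t),k\}$. Off a finite set,
$$\tfrac12\min\{\eta(t),k\}\le\Big|\frac d{dt}\phi(t,s(t))\Big|+L|s'(t)|.$$
The coordinates of $s(t)$ and $\phi(t,s(t))$ are bounded by $1$ and have a uniformly bounded number of intervals of monotonicity. So the integral of the right side is bounded independently of $\lambda$ and $k$. Thus $\int\eta$ is uniformly bounded, and $\eta$ is finite off a finite set.

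Let $\eta_\lambda$ be the maximum of these $N$ functions, and zero where the slice is empty. Put $0$, $1$ and all exceptional values of $t$ into $B_\lambda$. Add points so that, on each complementary interval, $\eta_\lambda$ is continuous and monotone, the slices are all empty or all nonempty, and the images of any two maps $\phi_i(t,\cdot)$, $\phi_j(t,\cdot)$ meet for all $t$ or for none. This can be done definably and with a bounded number of points.

Suppose that the slices over $I$ are nonempty. Each $\phi_i$ is continuous over $I$, because it is $L$-Lipschitzian in $s$ and jointly continuous at a dense subset of each slice. For a dense set of $s$, the line $I\times\{s\}$ has only finitely many points outside $G$. Therefore
$$|\phi_i(t',s)-\phi_i(t,s)|\le\int_t^{t'}\eta_\lambda\qquad(t<t'\text{ in }I)$$
for these $s$, and then for all $s$. The $N$ sets $\{(t,\phi_i(t,s)):t\in I,\ s\in[0,1]^m\}$ are connected, are closed in $E$, and cover $E$. This proves (a).

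Two points of one component are linked by a chain of at most $N$ of these sets, in which consecutive members meet over every $t\in I$. Divide $[t_0,t_1]$ into equal parts, one for each member. On each part use a path $\phi_i(t,s(t))$ with $s$ affine. This proves (b), after enlarging $C$. ∎

Monotonicity and integrability imply
$$\eta_\lambda(t)\le C/d(t,B_\lambda),\qquad\lim_{t\to0}t\,\eta_\lambda(t)=0\ \text{ for each fixed }\lambda.\tag{2.1}$$

Let $D(x)$ be the set of vectors $w$ for which there is $\delta>0$ such that
$$f(y+su)<f(y)\quad\text{whenever }|y-x|<\delta,\ |u-w|<\delta,\ 0<s<\delta .$$
The map $D$ has open graph. Its values are convex cones not containing $0$, they are empty on $M$, and
$$\{w:f^0(x,w)<0\}\subset D(x)\subset\{w:f^0(x,w)\le0\}.$$
Call $z$ a *passage point* if $D(z)$ contains a half-space $\{w:\langle w,\nu\rangle<0\}$ with $\nu\ne0$. Let $\Sigma$ be the set of passage points, and put $Z_c=\overline{\{f>c\}}\cap\overline{\{f<c\}}$.

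**Lemma 2.2.** *(a) The definable set $Z_c\setminus\Sigma$ has dimension at most $n-2$.*

*(b) Let $N$ be an open ball with center $q$, where $f(q)=c$. Let $U$ be a union of components of $N\cap\{f>c\}$ with $q\in\overline U$. Then $N\cap\overline U\cap\{f=c\}$ contains a passage point or a local minimizer.*

*Proof.* (a) Stratify a large ball compatibly with $Z_c$ and the sign of $f-c$. The set $Z_c$ has empty interior, so it suffices to show that $\Sigma$ is dense in each stratum $H\subset Z_c$ of dimension $n-1$. Near a point of $H$, each side of $H$ lies in one open stratum. Hence $f>c$ on one side and $f<c$ on the other. Let $\nu(z)$ be the unit normal pointing to the first side.

If $\langle w,\nu(z)\rangle<0$, the monotonicity theorem gives a largest $h_w(z)\in(0,1]$ such that $s\mapsto f(z+sw)$ decreases strictly for $|s|<h_w(z)$. For fixed $w$, the function $h_w$ is definable, hence continuous off a nowhere dense set. Near a point of continuity the corresponding segments fill a neighborhood, in which $f$ decreases strictly in the direction $w$.

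By Baire's theorem, there is a dense set of $z\in H$ at which this holds for all rational $w$ with $\langle w,\nu(z)\rangle<0$. Every vector of this half-space is interior to a simplex with such rational vertices. Moving successively in the directions of the vertices shows that the vector belongs to $D(z)$.

(b) Suppose that $q$ is not a local minimizer. Then $N\cap\partial U\subset\{f=c\}$ separates $U$ from the nonempty set $N\cap\{f<c\}$, so it has dimension $n-1$. Its points outside $Z_c$ are local minimizers. Now apply (a). ∎

## 3. Reachable sets

Fix $V\in\mathcal A_c$, $\epsilon>0$ and $x_0\notin\mathrm{Cr}(f)$. Put
$$K(x)=\{\lambda u:\lambda>0,\ |u-V(x)|<\epsilon\}.$$
Like $D$, this is a field of convex cones with open graph; see [6] for such fields in general. If $|V(x)|<\epsilon$, then $K(x)=\mathbb R^n$, and otherwise $0\notin K(x)$. At a noncritical point there is $w\in K(x)$ with $f^0(x,w)<0$, obtained by adding a small strict descent direction to $V(x)$.

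A segment from $y$ to $y+w$ is *admissible* if $w\in D(z)\cap K(z)$ at all its points $z$. Let $R=R(V,\epsilon,x_0)$ be the set of endpoints of polygonal paths from $x_0$ made of one or more admissible segments. It is nonempty and, by (H1), bounded. Set
$$A=\overline R,\qquad c=\min_Af,\qquad P=P_c,\qquad\Lambda=(A\cap\{f=c\})\setminus M .$$
We shall prove that $\Lambda$ is empty.

**Lemma 3.1.** *The set $R$ is open, and $f>c$ on $R$. An admissible segment that starts in $A$ ends in $R$. The set $A\cap\{f=c\}$ contains no passage point.*

*Proof.* Admissibility is preserved by small displacements of both endpoints, and $f$ decreases strictly along admissible segments. This gives all assertions but the last.

Let $z\in A$ be a passage point. Then $-V(z)\notin D(z)$, since otherwise $f$ would increase along a trajectory from $z$. Thus $V(z)$ lies in the closure of the half-space contained in $D(z)$, and $D(z)\cap K(z)\ne\emptyset$. So an admissible segment starts at $z$, whence $f(z)>c$. ∎

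The next lemma shows that paths along level sets may also be used.

**Lemma 3.2.** *Let $x:[0,T]\to\mathbb R^n\setminus\mathrm{Cr}(f)$ be a piecewise $C^1$ path with $x(0)\in A$ along which $f$ does not increase. Suppose that $x'(t+)\in K(x(t))$ whenever $t<T$ and $x(t)\in A$. Then the path lies in $A$.*

*Proof.* Since $A$ is closed, it suffices to prove that $x(t)\in A$ for small $t>0$. Put $p=x(0)$ and choose $w\in K(p)$ with $f^0(p,w)<0$. There are $a,L,\beta>0$ such that, for $z$ near $p$ and small $t$:

- $a\le-\langle\zeta,w\rangle\le L$ for all $\zeta\in\partial f(z)$;
- $u\in D(z)\cap K(z)$ whenever $|u-w|\le\beta$;
- $x'(t)+\lambda w\in K(z)$ for all $\lambda\ge-\beta$.

By the second property, $h(t)=\min\{s\ge0:x(t)+sw\in A\}$ is defined for small $t$, with $h(0)=0$ and $|h(t)-h(t')|\le|x(t)-x(t')|/\beta$. Put
$$z=x+hw,\qquad\kappa=f\circ x-f\circ z,\qquad\theta=h/t .$$
Then $ah\le\kappa\le Lh$, and $\theta$ is bounded.

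If $h(t)>0$, then $z(t)\notin R$, because $R$ is open. Hence $z'(t)\notin D(z(t))\cap K(z(t))$, since otherwise a short chord of $z$ ending at $z(t)$ would be admissible. By (F2) and the third property, a.e. on $\{h>0\}$ we have $h'<-\beta$ or $(f\circ z)'\ge0$. Consequently
$$h'<-\beta\quad\text{or}\quad\kappa'\le0.\tag{3.1}$$
We have $x-p=tx'+o(t)$ and $z-p=t(x'+\theta w)+o(t)$. Applying (F2) and (F3) to both curves gives, for a.e. $t$,
$$\kappa'=\kappa/t+b\,(h'-\theta)+o(1)\quad(t\to0),\qquad b=b(t)\in[a,L].\tag{3.2}$$

Let $\theta_0=a\beta/(2L)$. By (3.1) and (3.2), for a.e. small $t$ with $\theta\ge\theta_0$,
$$t\theta'=h'-\theta\le-\min\{\beta,\ a\theta_0/(2L)\}.$$
If $\theta$ exceeded $\theta_0$ at a small time, backward integration would make it unbounded as $t\to0$. Thus $\theta\le\theta_0$ for small $t$. Now $h'<-\beta$ implies $\kappa'\le L\theta_0-a\beta+o(1)<0$. By (3.1), $\kappa'\le0$ a.e. on $\{\kappa>0\}$. Since $\kappa(0)=0$, both $\kappa$ and $h$ vanish for small $t$. ∎

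By Lemma 3.1, $\Lambda\subset Z_c\setminus\Sigma$. For $n=1$ this set is empty by Lemma 2.2, so we assume $n\ge2$ in the next two lemmas.

**Lemma 3.3.** *There is no $C^1$ path $\Gamma:[0,T]\to\Lambda$, $T>0$, with $\Gamma'(0)\in K(\Gamma(0))$. In particular, $|V|\ge\epsilon$ on $\Lambda$.*

*Proof.* Suppose that $\Gamma$ exists, and put $p=\Gamma(0)$. We shall find a passage point in $A\cap\{f=c\}$, contrary to Lemma 3.1.

First let $|V(p)|<\epsilon$. Take an open ball $Q$ about $p$ that misses $M$ and on which $K=\mathbb R^n$. Some sheet $U$ of $Q$ over $c$ satisfies $p\in\overline{U\cap R}$. By Lemma 3.2, $U_\sigma\subset A$ for a sequence $\sigma\to0$. By (F5), $\overline U\cap\{f=c\}\subset A$. Lemma 2.2(b), applied in a small ball about $p$, supplies the passage point.

Otherwise $\Gamma'(0)\ne0$. Choose orthonormal coordinates in $\mathbb R\times\mathbb R^{n-1}$ with $p=0$ and with $\Gamma'(0)$ a positive multiple of $(1,0)$. There is $\delta>0$ such that, on a neighborhood $N$ of $0$ missing $M$, the cones $K(x)$ contain all $(1,u)$ with $|u|\le\delta$. Apply Lemma 2.1 to the family
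$$E_{\tau,r,\sigma}=\{(t,y)\in(0,1)\times[-1,1]^{n-1}:f(\tau t,\tau ry)=c+\sigma\},\qquad\tau,r,\sigma\in(0,1).$$
The constant $C$ is independent of all three parameters. Put $\ell=1/(6C(C+2))$ and fix $r$ with $r(4C^2+C/\ell)\le\delta$. Then fix $\tau$ so small that the box $(0,\tau)\times[-\tau r,\tau r]^{n-1}$ lies in $N$ and, for each $t\in(0,1)$, has an interior point $q_t$ on $\Gamma$ with first coordinate $\tau t$.

As $\sigma\to0$, the sets $B_{\tau,r,\sigma}$ converge, by definability, to a set of at most $C$ points. So there is a closed interval $I\subset(0,1)$ of length $1/(3C)$ whose distance from $B_{\tau,r,\sigma}$ is at least $1/(4C)$ for all small $\sigma$. By (2.1), $\eta_{\tau,r,\sigma}\le4C^2$ on $I$.

The part $Q$ of the box over $\tau I$ has at most $C$ sheets over $c$. Choose $C+1$ interior points of $I$ at mutual distances at least $2\ell$. For two of them, say $t_0<t_1$, there is one sheet $U$ with $q_{t_0},q_{t_1}\in\overline{U\cap R}$. By Lemma 2.2(b), there is a passage point $z\in\overline U\cap\{f=c\}$ within $\tau\ell/2$ of $q_{t_1}$.

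Take $x_k\in U\cap R$ tending to $q_{t_0}$. By (F5), there are $z_k\in U$ tending to $z$ with $f(z_k)=f(x_k)$. For large $k$, Lemma 2.1(b) joins $x_k$ to $z_k$ within their level set by a graph of slope at most $r(4C^2+C/\ell)\le\delta$. Lemma 3.2 gives $z_k\in A$. Hence $z\in A$. ∎

It remains to exclude the possibility that paths are forced into $\Lambda$ in finite time. Let $\Lambda_*$ be the set of points $q\in\Lambda$ of the form $q=x(T)$, where $T>0$, $x'=V(x)$ and $x(t)\in A\cap P$ for $0\le t<T$.

**Lemma 3.4.** *Let $q\in\Lambda_*$. Choose orthonormal coordinates $(t,y)$ with $q=0$ and with $V(q)$ a positive multiple of $(-1,0)$. There is $r>0$ such that, for every definable map $\beta$ with $|\beta(t)|\le rt$ for small $t>0$, we have $(t,\beta(t))\in A\cap P$ for all sufficiently small $t>0$.*

*Proof.* Choose $\delta>0$ so that $(-1,u)\in K(x)$ for $|u|\le\delta$ and $x$ near $0$. All paths in this proof are traversed with $t$ decreasing. Apply Lemma 2.1 to
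$$E_{r,\sigma}=\{(t,y):0<t<1,\ |y|\le1,\ f(t,rty)=c+\sigma\},\qquad r,\sigma\in(0,1).$$
Fix $r$ with $r(2C+11)\le\delta$, and write $B_\sigma=B_{r,\sigma}$.

*Step 1: the conclusion holds for one definable map $\alpha$.* The solution arriving at $q$ is tangent to the $t$-axis. So $A\cap P$ contains points $(t_0,rt_0y_0)$ with $|y_0|\le1$ and $t_0>0$ arbitrarily small. Let $c+\sigma$ be the level of such a point. Let $t_1$ be the largest $t\in[0,t_0]$ with $d(t,B_\sigma)\le t/2$.

On $(t_1,t_0]$ we have $\eta_{r,\sigma}(t)\le2C/t$. Lemma 2.1(a) continues our point over this interval, within its level set, along a graph $(t,rty(t))$ of slope at most $r(1+2C)\le\delta$. By Lemma 3.2 the graph lies in $A$. It cannot tend to $q$, since $\sigma>0$. Hence $t_1>0$, and we obtain a point
$$(t_1,rt_1y_1)\in A\cap\{f=c+\sigma\},\qquad|y_1|\le1,\quad d(t_1,B_\sigma)\le t_1/2.\tag{3.3}$$

For small $\sigma$, the elements of $B_\sigma$ are given by finitely many continuous monotone definable functions. One of them, say $b$, satisfies $|b(\sigma)-t_1|\le t_1/2$ along a sequence of points (3.3) tending to $q$. Thus $b(0+)=0$ and $b$ is strictly increasing near $0$. For a small fixed $t_*$, consider the single definable set
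$$E=\{(t,y,z):0<t<t_*,\ |y|\le1,\ \tfrac14\le z\le\tfrac34,\ f(t,rty)=c+b^{-1}(2tz)\}.$$
It contains points $(t_1,y_1,b(\sigma)/(2t_1))$ arising from (3.3) with $t_1$ arbitrarily small. By Lemma 2.1(a) and (2.1), one of them lies on a definable graph $(t,y(t),z(t))$, $0<t\le t_1$, contained in $E$, with $|y'|,|z'|\le1/(8t)$.

Put $\alpha(t)=rty(t)$. Then $|\alpha|\le rt$ and $|\alpha'|\le2r$. Moreover $(tz)'\ge1/8$, so $f(t,\alpha(t))$ decreases as $t$ decreases. By Lemma 3.2, the graph of $\alpha$ lies in $A\cap P$.

*Step 2: passage from $\alpha$ to $\beta$.* From now on, all assertions concern sufficiently small $t$. We may assume that $\ell(t)=|\beta(t)-\alpha(t)|>0$. Put $e=(\beta-\alpha)/\ell$ and
$$X(t,s)=(t,\alpha(t)+se(t)),\qquad F(t,s)=f(X(t,s))-c,\qquad0\le s\le\ell(t).$$
By monotonicity and l'Hôpital's rule, $|\beta'|\le2r$. Hence $\ell|e'|\le|\beta'-\alpha'|\le4r$. Put $m=5r$. Any path $X(t,s(t))$ with $|s'|\le m$ has slope at most $11r\le\delta$.

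Cell decomposition gives definable $C^1$ functions $0=s_0<s_1<\dots<s_k=\ell$ with the following properties. On each graph, $F$ has constant sign. On each band between consecutive graphs, $F$ is $C^1$, and each of $F$, $F_s$, $F_t-mF_s$, $F_t+mF_s$ has constant sign, possibly zero. Since $0\le s_j\le2rt$, we have $|s_j'|\le3r<m$.

We show by induction that $X(t,s_j(t))\in A\cap P$. Step 1 gives the case $j=0$. Assume the assertion for $j$. Then $F>0$ on the band above $s_j$. Fix a small $t_1$, and distinguish two cases.

Suppose that $F_t-mF_s\ge0$ on the band. The line $s=s_{j+1}(t_1)-m(t-t_1)$, $t\ge t_1$, crosses the band and meets the graph of $s_j$ at some $t_0\le2t_1$. As $t$ decreases from $t_0$ to $t_1$, $F$ does not increase along this line.

Suppose instead that $F_t-mF_s<0$ on the band. Along $u=(s_j+s_{j+1})/2$, the function $F$ is positive, is definable and tends to $0$. Thus $F_t+u'F_s>0$ there. Since $|u'|<m$, it follows that $F_s>0$ and $|F_t|<mF_s$ along $u$, and hence on the whole band. The functions $g_i(t)=F(t,s_i(t))$, $i=j,j+1$, are positive and strictly increasing, tend to $0$, and satisfy $g_j<g_{j+1}$. So there is a small $t_0>t_1$ with $g_j(t_0)=g_{j+1}(t_1)$. The corresponding level curve of $F$ crosses the band from $(t_0,s_j(t_0))$ to $(t_1,s_{j+1}(t_1))$, with slope less than $m$ in absolute value.

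In both cases, Lemma 3.2 applies before the final point of the path, and the closedness of $A$ gives $X(t_1,s_{j+1}(t_1))\in A$. If $F$ vanished on the graph of $s_{j+1}$, the image of this graph would be a path in $\Lambda$ forbidden by Lemma 3.3. Thus $F>0$ on it. This completes the induction, and the case $j=k$ is the lemma. ∎

**Proposition 3.5.** *Every point at which $f$ attains its minimum over $A$ belongs to $M$.*

*Proof.* Suppose that $p\in\Lambda$, and let $p_k\in A\cap P$ tend to $p$. Take a trajectory $x_k$ of $V$ from $p_k$, and let $T_k\le\infty$ be the first time at which it reaches the level $c$. By Lemma 3.2, it stays in $A\cap P$ before $T_k$. We claim that
$$T_k\to0.\tag{3.4}$$
Otherwise (C) would give a trajectory from $p$ that stays in $A\cap\{f=c\}$ for a positive time. An initial piece of it would contradict Lemma 3.3. Thus $x_k(T_k)\in\Lambda_*$ for large $k$, and $\Lambda_*\ne\emptyset$.

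Stratify $\{f=c\}$ into definable $C^1$ manifolds satisfying the frontier condition, compatibly with $Z_c\setminus\Sigma$. Among the strata meeting $\Lambda_*$, choose $S$ of largest dimension, and take $q\in S\cap\Lambda_*$. Then $\Lambda_*\subset S$ near $q$. Also $\dim S\le n-2$, by Lemma 2.2(a).

Put $v=V(q)$ and use the coordinates of Lemma 3.4. We have $v\notin T_qS$. Indeed, otherwise $S$ would contain a definable arc leaving $q$ in the direction $-v$, and Lemma 3.4 would give $f>c$ on that arc. Choose $w=(1,u)$, $|u|\le r$, outside the proper subspace $T_qS+\mathbb Rv$.

By Lemma 3.4, $p_k=q+w/k\in A\cap P$ for large $k$. Apply (3.4) to this sequence. The points $q_k=x_k(T_k)$ lie in $S$ for large $k$, and
$$q_k-q=w/k+T_kv+o(T_k).$$
Let $\pi$ be the orthogonal projection onto $(T_qS)^\perp$. Since $\pi(q_k-q)=o(|q_k-q|)$, we get $\pi w/k+T_k\pi v=o(1/k+T_k)$. This contradicts the linear independence of $\pi w$ and $\pi v$. ∎

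**Corollary 3.6.** *There is a locally finite set $\Phi\subset\mathrm{Min}(f)$, depending only on $f$, which meets $A$ whenever $V\in\mathcal A_0$.*

*Proof.* For each critical value $c$ and each sheet $U$ of $\{f\le c+1\}$ over $c$, choose a local minimizer in $\overline U\cap\{f=c\}$ if there is one. Let $\Phi$ consist of the chosen points. It is locally finite by (F1).

Let $V\in\mathcal A_0$. By Proposition 3.5, $c=\min_Af$ is a critical value and $V=0$ on $A\cap\{f=c\}$. So $K=\mathbb R^n$ on $A\cap\{f\le c+\sigma\}$ for small $\sigma$. For some sheet $U$, the set $U_\sigma$ meets $R$ for a sequence $\sigma\to0$. Lemma 3.2 and (F5) show that the nonempty set $\overline U\cap\{f=c\}$ lies in $A$. By Lemmas 2.2(b) and 3.1 it contains a local minimizer, and hence a point of $\Phi$. ∎

## 4. Typical vector fields

Call $V$ *strict* if $f^0(x,V(x))<0$ for all $x\notin\mathrm{Cr}(f)$. The following lemma does not use (H2).

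**Lemma 4.1.** *A typical $V\in\mathcal B$ is strict. If all fields in $\mathcal B$ vanish on a closed set $S$, then for typical $V\in\mathcal B$ all trajectories starting in $S$ are constant.*

*Proof.* Strictness on a compact set $Q$ of noncritical points is a weakly open condition, since $f^0$ is upper semicontinuous. A partition of unity gives a compactly supported $Y\in\mathcal A_0$ which is strict on $Q$. Adding small positive multiples of $Y$ proves strong density. Exhausting the noncritical set proves the first assertion.

For the second, consider the fields whose trajectories from $S\cap\{|x|\le k\}$ all satisfy $|x(t)-x(0)|<1/k$ on $[0,k]$. They form a weakly open set by (C). This set is strongly dense, because $(1-\delta/|V|)_+V$ lies within $\delta$ of $V$ and vanishes near $S$. ∎

The next proof funnels most initial points into finitely many orbits. This idea is related to the shredding lemma of Abdenur and Andersson [1].

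**Proposition 4.2.** *Let $\mathcal G\subset\mathcal B\times\mathbb R^n$ be open, where $\mathcal B$ has the weak topology. Suppose that for all $V\in\mathcal B$, $\epsilon>0$ and $x_0\notin\mathrm{Cr}(f)$ there is $y\in R(V,\epsilon,x_0)$ such that*
$$(W,y)\in\mathcal G\quad\text{for all }W\in\mathcal B\text{ with }\|W-V\|<\epsilon.\tag{4.1}$$
*Let $U(V)$ be the set of points from which every trajectory of $V$ meets $\{y:(V,y)\in\mathcal G\}$. Then $U(V)$ is open, and for typical $V\in\mathcal B$ it contains almost every point of $\mathbb R^n\setminus M$.*

*Proof.* By (C), the set $\{(V,x):x\in U(V)\}$ is open.

*Step 1: one initial point.* Let $x|_{[0,T]}$, $T>0$, be a piece of a trajectory near which $V$ is smooth and $f^0(\cdot,V)<0$. Let $a>f(x(T))$ and $\epsilon>0$. We claim that there is $W\in\mathcal B$ with
$$\|W-V\|<\epsilon,\qquad W=V\text{ on }\{f\ge a\},\qquad x(0)\in U(W).$$

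Continue $x$ by an admissible polygonal path from $x(T)$ to a point $y$ satisfying (4.1). Subdivide this path and choose a suitable constant speed on each piece. The pairs (position, velocity) then lie in the open set
$$\mathcal E=\{(z,u):u\in D(z),\ |u-V(z)|<\epsilon\}.$$
The fibers of $\mathcal E$ are convex, so the corners can be smoothed within $\mathcal E$. We obtain a smooth path $\xi$ from $x(0)$ to $y$ which agrees with $x$ until after it has entered $\{f<a\}$. It is an embedded arc, since $\xi'\ne0$ and $f\circ\xi$ decreases strictly.

Extend $\xi'$ to a smooth field $Y$ near this arc, with $Y=V$ where $f\ge a$. Let $\chi$ be a smooth cutoff function equal to $1$ near the arc, with compact support in $\{z:(z,Y(z))\in\mathcal E\}$. This support misses $M$. The field $W=V+\chi(Y-V)$ belongs to $\mathcal B$, and all its trajectories from $x(0)$ follow $\xi$ to $y$. This proves the claim.

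*Step 2: a band of regular values.* Suppose that $[a,b]$ contains no critical value, and put $Q=\{a\le f\le b\}$. The set
$$\mathcal O=\{V\in\mathcal B:\mu(Q\setminus U(V))<1/k\}$$
is weakly open, by inner regularity of $\mu$. We show that it is strongly dense.

Take $a_0<a$ such that $[a_0,b]$ has no critical value, and put $Q_0=\{a_0\le f\le b\}$. After a small perturbation, a given field $V$ is smooth and satisfies $f^0(\cdot,V)<0$ near $Q_0$. A sufficiently fine mollification $g$ of $f$ satisfies $\langle\nabla g,V\rangle<0$ and $|g-f|<(a-a_0)/4$ on $Q_0$. Then $H=Q_0\cap\{g=(a_0+a)/2\}$ is a compact smooth hypersurface which each trajectory from $Q$ crosses exactly once. For small $\tau$, the flow identifies $H\times[0,\tau]$ with a subset of $\{a_0<f<a\}$.

The map sending a point of $Q$ to its crossing point is the restriction of a submersion, so preimages of null sets are null. Given a small $\theta>0$, Vitali's theorem therefore provides disjoint closed geodesic balls $\Delta_1,\dots,\Delta_m\subset H$, of radii $r_i<\theta\tau/8$, which receive the trajectories from all points of $Q$ outside a set of measure less than $1/k$.

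Let $d_i$ be the distance in $H$ to the center $h_i$ of $\Delta_i$. In the product coordinates, add to $V$ the continuous fields
$$-\theta\chi_i\sqrt{d_i/r_i}\;\nabla d_i ,$$
taken to be zero where $d_i=0$. Here $\chi_i$ is a cutoff function equal to $1$ on $\Delta_i\times[\tau/4,3\tau/4]$, and the supports are disjoint and only slightly larger. The perturbation has size $O(\theta)$, so for small $\theta$ the new field $W_0$ lies in $\mathcal B$ and is strict on $Q_0$. Where $\chi_i=1$, the distance $d_i$ falls to zero in time at most $2r_i/\theta<\tau/4$, and it never increases. Thus every trajectory entering $\Delta_i$ passes through $x_i=(h_i,\tau)$. (For $n=1$, $H$ is finite and no perturbation is needed.)

Choose levels $a_0<a_1<\dots<a_m$ below the minimum of $f$ on $H\times[0,\tau]$. For $i=1,\dots,m$, apply Step 1 to $W_{i-1}$, the level $a_i$, and the trajectory from $x_i$ stopped at a level between $a_{i-1}$ and $a_i$. Call the result $W_i$. This is legitimate because $W_{i-1}=W_0$ on $\{f\ge a_{i-1}\}$. Take each perturbation so small that $x_j\in U(W_i)$ for all $j<i$. Then all $x_i$ lie in $U(W_m)$, and the funnels are unchanged. So $W_m\in\mathcal O$, and $W_m$ is as close to $V$ as we wish.

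*Step 3: conclusion.* Intersect the sets $\mathcal O$ over all $k$ and all such intervals with rational endpoints. For $V$ in the intersection, $U(V)$ contains almost every point at a noncritical level. There are countably many critical level sets. Each is definable, so it differs by a null set from its interior, which lies in $M$. ∎

## 5. Three convergence theorems

**Theorem 5.1.** *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitzian and satisfy (H1) and (H2). Let $\mathcal B$ be $\mathcal A_c$ or $\mathcal A_0$. A typical $V\in\mathcal B$ is strict and admits an open set $U_V$, with $\mu(\mathbb R^n\setminus U_V)=0$, such that every trajectory starting in $U_V$ either meets $M$ or satisfies*
$$\lim_{t\to\infty}d(x(t),\mathrm{Min}(f))=0.\tag{5.1}$$

*Proof.* Call a trajectory *successful* if it meets $M$ or satisfies (5.1). Let $\mathcal G$ be the set of pairs having a neighborhood with this property: for every $(W,z)$ in the neighborhood with $W$ strict, all trajectories of $W$ from $z$ are successful. This set is open by definition.

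To check (4.1), fix $V,\epsilon,x_0$ and use the notation of Section 3. The set $R\cap P$ is nonempty. The pairs $(W,z)$ with $z\in R\cap P$ and $\max_A|W-V|<\epsilon$ form an open set. Take such a pair with $W$ strict, and a trajectory of $W$ from $z$. By Lemma 3.2, it remains in $A$ as long as $f>c$.

If it reaches the level $c$, it meets $M$ by Proposition 3.5. Otherwise it stays in $A\cap P$. Since $f^0(\cdot,W)$ has a negative upper bound on each compact subset of $P$, we then have $f(x(t))\to c$. All limit points lie in $A\cap\{f=c\}\subset M$, so (5.1) holds. Thus every $y\in R\cap P$ satisfies (4.1).

Apply Proposition 4.2 and Lemma 4.1, and put $U_V=U(V)\cup\operatorname{int}M$. The boundary of $M$ is null, because $M$ is locally definable. ∎

**Theorem 5.2.** *Let $f$ be as in Theorem 5.1. For typical $V\in\mathcal A_0$, every trajectory starting in $U_V$ satisfies (5.1). Moreover, for almost every initial point, every trajectory has a local minimizer among its limit points. In particular, if such a trajectory converges, its limit is a local minimizer.*

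*Proof.* By Lemma 4.1, the trajectories of a typical $V\in\mathcal A_0$ stop when they meet $M$. Together with Theorem 5.1, this gives the first assertion.

By Corollary 3.6, each of the sets $\mathcal G_k=\mathcal A_0\times\{y:d(y,\Phi)<1/k\}$ satisfies the hypothesis of Proposition 4.2. Hence, for typical $V$ and almost every initial point outside $M$, all trajectories satisfy $\inf_td(x(t),\Phi)=0$. Trajectories are bounded and $\Phi$ is locally finite. So each of them either has a limit point in $\Phi$, or meets $\Phi$ and stops there. Finally, trajectories starting in $M$ are constant, and $M\setminus\mathrm{Min}(f)$ is null by local definability. ∎

The last theorem concerns approximate solutions, as in [3, Theorems 4.6–4.8]. Its additional hypothesis holds, for instance, when the local minimizers are isolated. It does not require the saddles to be isolated or nondegenerate.

**Theorem 5.3.** *Let $f$, $V$ and $U_V$ be as in Theorem 5.1, and assume that $\mathrm{Min}(f)$ is closed. Let $Q\subset U_V$ be compact and let $\epsilon>0$. There are $N,\gamma>0$ such that every $x\in W^{1,1}_{\rm loc}([0,\infty);\mathbb R^n)$ with*
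$$x(0)\in Q,\qquad|x'(t)-V(x(t))|\le\gamma\ \text{ a.e.}\tag{5.2}$$
*is bounded and satisfies $d(x(t),\mathrm{Min}(f))\le\epsilon$ for all $t\ge N$.*

*If, in addition, the error in (5.2) is bounded a.e. by a function tending to zero, then all limit points of $x$ are local minimizers. If the local minimizers are also isolated, then $x(t)$ converges to one of them.*

*Proof.* As in [3], we use the inequality
$$(f\circ x)'\le f^0(x,V(x))+L|x'-V(x)|,\tag{5.3}$$
where $L$ is a Lipschitz constant of $f$ near $\{f\le\max_Qf+1\}$.

There are finitely many $c\le\max_Qf$ for which the compact set $M_c=\mathrm{Min}(f)\cap\{f=c\}$ is nonempty. Near $M_c$ we have $f\ge c$, and every nearby point with $f=c$ belongs to $M_c$. Hence a closed neighborhood $N_c$ of $M_c$, of sufficiently small radius at most $\epsilon$, satisfies $N_c\setminus M_c\subset P_c$. Choose $\sigma\in(0,1)$ with $c+\sigma<\min_{\partial N_c}f$ for all these $c$. The sets $\Omega_c=N_c\cap\{f<c+\sigma\}$ are open.

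For $0<\sigma'<\sigma$, the function $f^0(\cdot,V)$ has a negative upper bound on $N_c\cap\{c+\sigma'\le f\le c+\sigma\}$. Taking $\sigma'=\sigma/2$ and using (5.3), we see that for small $\gamma$ no solution of (5.2) can leave $\Omega_c$.

Every exact trajectory from $Q$ enters $\Omega=\bigcup_c\Omega_c$, by Theorem 5.1. For large $N$ and small $\gamma$, every solution of (5.2) enters $\Omega$ by time $N$. Otherwise there would be solutions with errors at most $1/k$ that avoid $\Omega$ on $[0,k]$. By (5.3), they stay in $\{f\le\max_Qf+1\}$ up to time $k/L$. A subsequence would converge to an exact trajectory from $Q$ avoiding $\Omega$, which is impossible. This proves the first assertion.

Suppose that the error tends to zero, and that $x$ has entered $\Omega_c$. For each $\sigma'\in(0,\sigma)$, (5.3) shows that at large times $f(x(t))$ decreases at a definite rate whenever it exceeds $c+\sigma'$. Thus $f(x(t))\to c$, and the limit set lies in $M_c$. This set is connected, which gives the last assertion. ∎

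## 6. Three examples

We recall the notion of porosity used in [3]. A set $E\subset\mathcal A_c$ is *porous* if there is $\alpha>0$ such that, for all sufficiently small $r$ and all $V$, some $\rho_w$-ball of radius $\alpha r$, centered within $\rho_s$-distance $r$ of $V$, misses $E$. A countable union of such sets is *$\sigma$-porous*.

**Example 6.1.** *Let $f(x,y)=x^4+xy^2+y^4$. Let $\mathcal N$ be the set of $V\in\mathcal A_c$ for which each point of some nonempty open set starts a trajectory that stays at a positive distance from $\mathrm{Min}(f)$. Then $\mathcal N$ is meagre but not $\sigma$-porous. It contains every continuous field that vanishes only at critical points and satisfies the angle condition $\langle\nabla f,V\rangle\le-\kappa|\nabla f||V|$ for some $\kappa>0$.*

*Proof.* Theorem 5.1 shows that $\mathcal N$ is meagre. The critical points are a saddle at the origin and two minimizers in $\{x<0\}$. The limits of $e=\nabla f/|\nabla f|$ at the origin include $(\pm1,0)$ and $(0,\pm1)$. Hence every $V\in\mathcal A_c$ vanishes there.

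Let $\Gamma=\{0<x\le\delta,\ |y|=x^{3/2}\}$, and let $\nu$ be its unit normal pointing away from the $x$-axis. On $\Gamma$ we have $\nabla f=(5x^3,\pm(2x^{5/2}+4x^{9/2}))$, so $\nu-e\to0$ at the origin. Fix $\delta$ with $|\nu-e|\le1/4$ on $\Gamma$. Put
$$\mathcal T=\{V\in\mathcal A_c:\langle V,\nu\rangle<0\text{ on }\Gamma\}.$$
Let $\mathcal T'$ consist of those $V\in\mathcal T$ with $\langle V,\nu\rangle\le-\kappa|V|$ on $\Gamma$ for some $\kappa>0$. It contains $-\nabla f$.

A trajectory of $V\in\mathcal T$ can leave $\{x>0,\ |y|<x^{3/2},\ f<\delta^4\}$ only through the origin, where it may be continued as a constant. Thus $\mathcal T\subset\mathcal N$. A field as in the last assertion of the example lies in $\mathcal T$ once $\delta$ is small enough. Since it is strict, its trapped trajectories tend to the origin.

We claim that if $V\in\mathcal T'$, $\alpha>0$ and $r$ is small, then every $W\in\mathcal A_c$ with $\|W-V\|\le r$ lies within $\alpha r$ of some $W'\in\mathcal T'$. On $\Gamma$ we have $\langle W,\nu\rangle\le|W||\nu-e|$. Where $|V|>r/\kappa$, we even have $\langle W,\nu\rangle<0$. The remaining points of $\Gamma$ tend to the origin as $r\to0$, and $|W|\le r+r/\kappa$ at them. Therefore, for small $r$,
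$$\langle W,\nu\rangle\le\psi/4\ \text{ on }\Gamma,\qquad\text{where }\psi(p)=\min\{\alpha r,\ |W(p)|+|p|\}.$$
Put $W'=W-\chi\psi e$, where $\chi$ is a cutoff function equal to $1$ on $\Gamma$ and vanishing near the minimizers. Then $W'\in\mathcal A_c$. On $\Gamma$ we have $\langle W',\nu\rangle\le-\psi/2$, and $|W'|/\psi$ is bounded. This proves the claim.

The intersection $\mathcal Y$ of $\mathcal T$ with the strong closure of $\mathcal T'$ is a nonempty strong $G_\delta$ set, hence a Baire space. If $\mathcal N$ were $\sigma$-porous, the strong closure of some porous set would contain a neighborhood in $\mathcal Y$ of some $V\in\mathcal T'$. By the claim, the holes of this porous set near $V$ contain points of that neighborhood in their interiors. This is a contradiction. ∎

**Example 6.2.** *There is a coercive $f\in C^\infty(\mathbb R^2)$ with exactly one local minimizer such that, for typical $V\in\mathcal A_c$, all trajectories starting outside a fixed compact set stay at a positive distance from it. Thus (H2) cannot be replaced by smoothness.*

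*Proof.* Let $\Gamma$ be the Koch snowflake curve. Let $\phi$ map its inside and outside conformally onto the inside and outside of the unit circle, with $\phi(\infty)=\infty$. Put $g=|\phi|^2-1$ off $\Gamma$ and $g=0$ on $\Gamma$. This function is continuous and coercive. Off $\Gamma$ it is smooth and has just one critical point, its minimizer.

Take smooth, odd, unbounded functions $\psi_k$ which vanish on $[-1/k,1/k]$ and have positive derivative elsewhere. If $a_k>0$ decrease fast enough, $f=\sum a_k\psi_k\circ g$ is smooth and coercive, and its only local minimizer lies inside $\Gamma$. Put $S=\{f\le0\}$.

By self-similarity, there is an open disc $\Delta$ meeting $\Gamma$ with the following property. For each $p\in\Gamma$ there are homotheties $h_k$, with ratios of either prescribed sign, such that $h_k(\Delta)$ shrinks to $p$ and $h_k(\Delta\cap S)=h_k(\Delta)\cap S$. Both signs occur because each subarc of $\Gamma$ contains copies of the basic Koch arc in all six orientations.

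Suppose that $V\in\mathcal A_c$ and $V(p)=v\ne0$. Trajectories cannot leave $S$. Pulling them back by $h_k$, rescaling time and passing to the limit, we find that $\Delta\cap S$ is invariant in $\Delta$ under motion in both directions $\pm v$. Then $\Gamma$ contains a segment, which is false. So all fields in $\mathcal A_c$ vanish on $\Gamma$. By Lemma 4.1, no trajectory of a typical field crosses $\Gamma$. ∎

**Example 6.3.** *There are a coercive, locally Lipschitzian, semialgebraic $f$ on $\mathbb R^3$, a nonempty weakly open set of fields in $\mathcal A_c$, and a nonempty open set of points, such that each of these fields has a trajectory from each of these points converging to a saddle outside $M$. Thus the first alternative in Theorem 5.1 cannot be omitted for $\mathcal A_c$.*

*Proof.* Write $p=(s,y,z)$ and $\rho=\sqrt{y^2+z^2}$. Put
$$f(p)=\big(\rho-\min\{s,0\}^2\big)_+^2-\min\{s_+,2\}\,z^2+(|p|^2-100)_+^2 .$$
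Consider the field with first component $\min\{1,3-s\}$, whose other two components are $2s(y,z)/\max\{\rho,s^2\}$ for $s<0$ and zero for $s\ge0$. Let $V$ be its product with a cutoff function equal to $1$ on $\{|p|\le5\}$ and supported in $\{|p|<10\}$. Then $V$ is continuous and $\langle\nabla f,V\rangle\le0$ a.e., so $V\in\mathcal A_c$.

Let $W\in\mathcal A_c$ satisfy $|W-V|<1/2$ on $\{|p|\le5\}$. A trajectory from $\{-1<s<0,\ \rho<s^2\}$ stays in $\{f\le0\}$ and has $s'>1/2$ until $s=1$. It is therefore forced through the origin and along the $s$-axis to $(1,0,0)$.

At points of the axis with $1<s\le4$, the limits of $\nabla f/|\nabla f|$ include $(0,\pm1,0)$ and $(0,0,\pm1)$. So $W$ is tangent to the axis for $1\le s\le4$. Its first component there is positive for $s\le2$ and negative at $s=4$. Hence the trajectory can be continued along the axis so as to converge to a point with $2<s<4$. Near that point, $f=y^2-z^2$. ∎
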